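# Two-stage distributionally robust optimization with marginal and support constraints: computable for two marginals, uncomputable for three

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study two-stage distributionally robust optimization (DRO) problems with linear recourse in which the uncertain vector has $N$ given one-dimensional marginals and is also known to lie in a given convex polytope. Throughout, the data are rational, the marginals have piecewise constant densities, the first-stage feasible set is bounded, and the ambiguity set is non-empty. When the polytope is a box, such problems are known to be solvable to any accuracy with certified bounds. We determine for which $N$ this remains true for general polytopes. For $N=2$ we give an algorithm with the same guarantee. For every $N\ge3$ we prove that the optimal values are exactly the upper semicomputable real numbers, even under newsvendor recourse. For these $N$, no algorithm approximates the optimal value or finds an approximately optimal decision on all instances. Moreover, there is a single instance whose moment relaxations converge more slowly than every computable rate.

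**Key words:** distributionally robust optimization; two-stage optimization; marginal constraints; support constraints; computability.

## 1. Introduction

A decision maker often knows the distribution of each uncertain quantity but little about their dependence. Two-stage DRO with marginal constraints models this situation by evaluating each first-stage decision under the worst coupling of the marginals. Neufeld and Xiang (2022a) showed how to solve such problems to any prescribed accuracy. Their upper bound comes from relaxing each marginal to finitely many moments. Their lower bound comes from *partial reassembly*, which moves each coordinate of a relaxed solution until its marginal is exact.

Reassembly treats the coordinates separately, so it needs the set $\mathcal X$ of possible outcomes to be a product. However, one may also know linear relations among the uncertain quantities, such as a cap on total demand. Then $\mathcal X$ is a polytope. The upper bounds are still linear programs and still converge, but a reassembled measure may leave $\mathcal X$. We ask whether some other construction can supply the lower bounds.

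With two marginals, one can. With three, none can: a three-dimensional polytope and three histograms already encode arbitrary computations in the optimal value.

#### Literature review

The closest work is that of Neufeld and Xiang (2022a), which builds on their method for multi-marginal optimal transport (Neufeld and Xiang 2022b). DRO with given marginals was studied earlier by Gao and Kleywegt (2017) and Chen et al. (2022). Moment relaxations of transport problems are analyzed by Alfonsi et al. (2021) and De Pascale et al. (2026). The most studied support constraint is $x_1+\dots+x_N=\text{const}$, which leads to joint mixability; see Wang (2015).

The hardness results we know for problems with given marginals concern running time: NP-hardness (Haus 2015, Altschuler and Boix-Adserà 2021, Chen et al. 2022) and #P-hardness (Taşkesen et al. 2022). Poss et al. (2026) obtain undecidability for robust problems with integer decisions and decision-dependent uncertainty. Our problems are convex, have no integer variables, and cannot even be solved approximately.

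Several ideas in our construction have predecessors. De Loera and Onn (2006) encode finite linear systems in three-way transportation polytopes, copying variables by means of complementary entries. Moore (1990) stores machine configurations in real numbers. Jeż and Okhotin (2010) compute with sets of integers by combining addition with checks on digit patterns. The form of our characterization is modeled on that of Hochman and Meyerovitch (2010) for entropies of shifts of finite type. The difficulties specific to our setting are that the marginals are one-dimensional and absolutely continuous, and that the support is convex.

#### Contributions and organization of this paper

All results are stated under Assumption 2.1 below.

1. For $N=2$, we give an algorithm that returns a decision together with arbitrarily close upper and lower bounds (Theorem 3.5).
2. For each $N\ge3$, we show that the optimal values are exactly the upper semicomputable numbers (Theorem 4.7(i)).
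3. For each $N\ge 3$, we rule out algorithms for approximate values and decisions, as well as computable convergence rates for the relaxations (Theorem 4.7(ii),(iii)).

Section 2 presents the model. Section 3 contains the positive results and Section 4 the negative ones. Their proofs are in Appendices A and B, respectively.

## 2. Model for two-stage DRO problems with marginal and support constraints

### 2.1. Settings

Measures are finite, non-negative and Borel. We write $|\nu|$ for total mass, $T_\#\nu$ for a push-forward, and $\mathrm{Leb}_J$ for Lebesgue measure on $J$. A *step measure* is a measure on $\mathbb R$ whose density is piecewise constant, with rational values and finitely many rational breakpoints. A real number is *upper semicomputable* if it is the limit of a computable non-increasing sequence of rationals. Such a number need not be computable.

**Assumption 2.1.** An instance consists of the following data.

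- **(A1)** Step probability measures $\mu_1,\dots,\mu_N$.
- **(A2)** A rational convex polytope $\mathcal X\subset\mathbb R^N$ such that the set $\Gamma_{\mathcal X}$ of couplings of $\mu_1,\dots,\mu_N$ concentrated on $\mathcal X$ is non-empty.
- **(A3)** Non-empty rational polytopes $S_1,S_2^*$ and rational $c_1,V,W,b$, which define the second-stage cost $Q(a,x):=\max_{\lambda\in S_2^*}\langle Va+Wx+b,\lambda\rangle$.

The two-stage DRO problem is
$$\phi_{\rm DRO}:=\min_{a\in S_1}\phi(a),\qquad \phi(a):=\langle c_1,a\rangle+\max_{\mu\in\Gamma_{\mathcal X}}\int Q(a,x)\,\mu(\mathrm dx).\tag{DRO}$$
A decision $a\in S_1$ is *$\epsilon$-optimal* if $\phi(a)\le\phi_{\rm DRO}+\epsilon$.

### 2.2. Example

**Example 2.2 (Newsvendor recourse).** A manufacturer orders $a\in\mathbb R$ units of a part shared by $N$ products. The demand vector $x$ has known marginals and satisfies known linear inequalities. The required amount of the part is an affine function $\ell(x)$, and each missing unit costs $Z>0$. Then $Q(a,x)=Z(\ell(x)-a)^+$, which has the form (A3) with $S_2^*=[0,Z]$.

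## 3. Approximation of the two-stage DRO problem

### 3.1. Relaxation and reassembly

For $t\ge0$, let $\phi^t$ be the value of (DRO) with $\mathcal X$ replaced by $\mathcal X^t:=\mathcal X+[-t,t]^N$. Let $\phi_n^t$ be the value when, in addition, the $i$-th marginal is only required to agree with $\mu_i$ on the test functions $(1-|2^nx_i-k|)^+$, $k\in\mathbb Z$. This is the relaxation of Neufeld and Xiang (2022a). Write $\phi_n:=\phi_n^0$ and $L:=\max_{\lambda\in S_2^*}\|W^{\mathsf T}\lambda\|_1$. The next proposition records what their method yields in our setting.

**Proposition 3.1.** *Let Assumption 2.1 hold, let $t\ge 0$, and put $h:=2^{-n}$.*

1. *For rational $t$, the value $\phi_n^t$ is rational. It can be computed, together with a minimizing decision, by linear programming.*
2. *$\phi_n^t\downarrow\phi^t$ as $n\to\infty$. In particular, $\phi_{\rm DRO}$ is upper semicomputable.*
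3. *$\phi_n^t-2Lh\le\phi^{t+2h}$.*

*Proof.* See Appendix A.1.

If $\mathcal X$ is a box, then $\phi^t$ does not depend on $t$, and statement 3 gives converging lower bounds. In general, the lower bounds $\phi_n^{t-2h}-2Lh$ converge to $\phi^t$ at every continuity point $t>0$ of the monotone function $t\mapsto\phi^t$. This covers all but countably many enlargements of $\mathcal X$, but it does not cover $\mathcal X$ itself.

### 3.2. Lower bounds for two marginals

Let $N=2$. Denote the projections of $\mathcal X$ by $\Pi_1,\Pi_2$, and write
$$\mathcal X=\{(x,y):x\in\Pi_1,\ g(x)\le y\le f(x)\}$$
with $g$ convex and $f$ concave. For $J=[s,s']\subset\Pi_2$, put
$$B_J:=\mathrm{cl}\{x\in\Pi_1:g(x)<s\text{ or }f(x)>s'\},\qquad A_J:=\Pi_1\setminus B_J.$$

**Definition 3.2.** A measure is *elementary* if it is a finite sum of positive rational multiples of uniform distributions on segments in $\mathcal X$ that have rational endpoints and are not parallel to an axis. It is *extendable* if it is dominated by a member of $\Gamma_{\mathcal X}$.

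Extendable elementary measures take the place of reassemblies. They can be recognized, and they approximate every feasible coupling.

**Lemma 3.3.** *Step measures $\alpha$ on $\Pi_1$ and $\beta$ on $\Pi_2$ of equal mass are the marginals of a measure on $\mathcal X$ if and only if $\alpha(A_J)\le\beta(J)$ for all closed intervals $J\subset\Pi_2$. This condition is decidable.*

**Proposition 3.4.** *Under Assumption 2.1 with $N=2$, every $\mu\in\Gamma_{\mathcal X}$ is a weak limit of extendable elementary measures.*

**Theorem 3.5.** *There is an algorithm which, given an instance satisfying Assumption 2.1 with $N=2$ and a rational $\epsilon>0$, returns $\hat a\in S_1$ and rationals $\phi^{\sf LB},\phi^{\sf UB}$ with*
$$\phi^{\sf LB}\le\phi_{\rm DRO}\le\phi(\hat a)\le\phi^{\sf UB}\le\phi^{\sf LB}+\epsilon.$$

*Proofs.* See Appendices A.2–A.4. We make no claim about the running time.

## 4. Uncomputability with three marginals

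We pass from counter machines to linear systems of arrays, then to systems of measures on an interval, and finally to instances of (DRO). We present these reductions starting from the last.

### 4.1. Measure systems

Let $I:=[0,2]$.

**Definition 4.1.** A *measure system* has finitely many unknown measures $\nu_1,\dots,\nu_m$ on $I$ and finitely many constraints of two kinds.

- **(L)** $\sum_j\alpha_j\nu_j=\rho\,\mathrm{Leb}_I$, with $\alpha_j,\rho\in\mathbb Q$.
- **(C)** $\nu_i,\nu_j,\nu_k$ are the three marginals of some measure on $R$. Here $R\subset I^3$ is a non-empty rational polytope contained in a rational plane $w_1\xi_1+w_2\xi_2+w_3\xi_3=w_0$ with $w_1w_2w_3\ne0$. The indices may coincide.

A solution is *$C$-bounded* if $\nu_j\le C\,\mathrm{Leb}_I$ for all $j$. It is *bounded* if this holds for some $C$.

We will place all constraints in the plane $H:=\{y\in\mathbb R^3:y_1+y_2+y_3=0\}$ and then bend pieces of $H$ onto the boundary of a convex body. The following lemma absorbs the mass that the constraints leave unused.

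**Lemma 4.2 (Completion).** *Let $\gamma$ be a measure on $H\cap[-1,1]^3$ whose marginals have densities at most $M$. Then there is a measure $\gamma_\star$ on $H\cap[-4,4]^3$ such that every marginal of $\gamma+\gamma_\star$ equals $121M\,\mathrm{Leb}_{[-4,4]}$.*

**Proposition 4.3 (Realization).** *From a measure system and a rational $C>0$, one can compute step probability measures $\mu_1,\mu_2,\mu_3$, a rational polytope $\mathcal X\subset\mathbb R^3$, a rational affine function $\ell$, and a rational $Z>0$ such that:*

1. *under every $\mu\in\Gamma_{\mathcal X}$, almost surely either $\ell=1$ or $\ell\le0$;*
2. *the set $\{Z\mu(\ell=1):\mu\in\Gamma_{\mathcal X}\}$ equals the set of values of $|\nu_1|$ over all $C$-bounded solutions.*

*Proofs.* See Appendices B.1 and B.2.

### 4.2. Array systems

An *array* is a function $m:\mathbb Z_+^2\to\mathbb R_+$. Let $\delta_0$ be the indicator of the origin and let $\|m\|_*:=\sum_{k,l}9^{k+l}m(k,l)$. The shifts $\Sigma_1m$ and $\Sigma_2m$ are the push-forwards of $m$ under $(k,l)\mapsto(k+1,l)$ and $(k,l)\mapsto(k,l+1)$.

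**Definition 4.4.** An *array system* has finitely many unknown arrays $m_j$ and finitely many constraints of three kinds:

- $\sum_j\alpha_jm_j=\rho\,\delta_0$, with rational coefficients;
- $m_{j'}=\Sigma_im_j$;
- $m_j$ vanishes outside $\{k=0\}$, or $m_j$ vanishes outside $\{l=0\}$.

We store the entry $(k,l)$ as the mass of the interval
$$J_{k,l}:=9^{-k}\big(1+3^{-l-2}[1,\tfrac65]\big)\subset9^{-k}(1,\tfrac{17}{15}].$$
These intervals are pairwise disjoint.

**Proposition 4.5.** *From an array system and a rational $D\ge1$, one can compute a rational $C$ and a measure system, with an unknown $\nu_j$ for each $m_j$ and some auxiliary unknowns, such that:*

1. *for every bounded solution, the arrays $m_j(k,l):=\nu_j(J_{k,l})$ solve the array system, and $\sum_{k,l}m_j(k,l)=|\nu_j|$;*
2. *every solution of the array system with $\max_j\|m_j\|_*\le D$ arises in this way from a $C$-bounded solution.*

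**Proposition 4.6.** *Let $(n_j)_{j\ge0}$ be a computable sequence in $\mathbb Z_+$ with $\theta:=1-\sum_jn_j2^{-j}\ge0$. From a program for $(n_j)$, one can compute an array system such that:*

1. *every summable solution has $m_1=u\delta_0$ for some $u\in[0,\theta]$;*
2. *every $u\in[0,\theta]$ occurs in a solution with $\max_j\|m_j\|_*\le36$.*

*Proofs.* See Appendices B.3 and B.4.

### 4.3. Characterization of the optimal values

**Theorem 4.7.** *Fix $N\ge3$ and consider the instances satisfying Assumption 2.1.*

*(i) A real number is the optimal value of some instance if and only if it is upper semicomputable.*

*(ii) No algorithm returns, for every instance, a rational number within $1/5$ of $\phi_{\rm DRO}$. No algorithm returns, for every instance, a $1/5$-optimal decision.*

*(iii) There is an instance with the following property. For every computable non-increasing sequence of rationals $\epsilon_n\to0$, one has $\phi_n-\phi_{\rm DRO}>\epsilon_n$ for all sufficiently large $n$.*

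*All three statements remain true when $Q$ is restricted to the form in Example 2.2.*

*Proof.* See Appendix B.5.

**Remark 4.8.** The tolerance $1/5$ is absolute, and the penalty $Z$ depends on the instance. In our hard instances the marginals have disconnected supports, and every feasible coupling lives on the boundary of $\mathcal X$. We do not prove the theorem for standard uniform marginals or for a bounded number of facets.

## Appendix A. Proofs of the results in Section 3

### A.1. Proof of Proposition 3.1

*Statement 1.* Intersect $\mathcal X^t$ with the cubes of the grid $h\mathbb Z^N$. On each piece the test functions are affine and $Q(a,\cdot)$ is convex. Spreading mass to the vertices of the piece, while keeping its barycenter, therefore preserves the moments and does not decrease the cost. So the inner problem is a finite linear program whose feasible set does not depend on $a$. Its value is a rational polyhedral convex function of $a$, and minimizing over $S_1$ is again a linear program.

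*Statement 2.* The spans of the test functions increase with $n$, so the relaxed objectives decrease pointwise. For fixed $a$, any weak limit point of the relaxed maximizers is concentrated on $\mathcal X^t$ and has marginals $\mu_i$. Hence the relaxed objective decreases to the exact one. Interchanging the infima over $a$ and $n$ gives the claim.

*Statement 3.* Let $\nu_i$ be the $i$-th marginal of a relaxed feasible measure. The sum of the test functions with index at most $k$ lies between the indicators of $(-\infty,kh]$ and $(-\infty,(k+1)h]$. The distribution functions thus satisfy $F_{\nu_i}(s)\le F_{\mu_i}(s+2h)$, and likewise with $\nu_i$ and $\mu_i$ exchanged. So the monotone coupling of $\nu_i$ and $\mu_i$ moves points by at most $2h$.

Gluing these couplings to the relaxed measure, as in reassembly, gives a coupling of $\mu_1,\dots,\mu_N$ on $\mathcal X^{t+2h}$. For every $a$, the expected cost changes by at most $2Lh$. ∎

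### A.2. Proof of Lemma 3.3

By Strassen (1965, Theorem 11), in complementary form, the required measure exists if and only if
$$\alpha(\{x:[g(x),f(x)]\subset U\})\le\beta(U)\quad\text{for all open }U\subset\mathbb R.$$
An interval contained in $U$ lies in one component of $U$. It therefore suffices to test open intervals or, by monotone approximation, closed ones. For closed $J$, the set on the left differs from $A_J$ by finitely many points.

The sets $\{g<s\}$ and $\{f>s'\}$ are intervals whose endpoints are piecewise affine in $s$ and $s'$. Hence $\beta(J)-\alpha(A_J)$ is piecewise affine in $(s,s')$, with finitely many computable rational pieces. Its non-negativity is decidable. ∎

### A.3. Proof of Proposition 3.4

If $\mathcal X$ is a segment, then $\mu$ is itself elementary. Assume that $\mathcal X$ has interior points, and fix $\epsilon\in(0,1)$.

Put $E_J:=B_J\times J$. On $\mathcal X$, $x\in A_J$ implies $y\in J$. So every measure $\sigma$ on $\mathcal X$, with marginals $\sigma^{(1)},\sigma^{(2)}$, satisfies
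$$\sigma(E_J)=\sigma^{(2)}(J)-\sigma^{(1)}(A_J).\tag{A.1}$$

Call a measure *good* if it is a weak limit of elementary measures having exactly its marginals. Finite sums of good measures are good. Choose a good $\gamma'\le\mu$ whose mass is within $\epsilon$ of the supremum over all such measures, and put $\gamma:=\mu-\gamma'$. Then $\gamma$ has step marginals, and every good measure dominated by $\gamma$ has mass at most $\epsilon$.

Call $J=[s,s']$ *tight* if $s<s'$ and $\gamma(E_J)=0$. For tight $J$,
$$x\notin B_J\iff y\in J\qquad\gamma\text{-a.e.}\tag{A.2}$$
Let $T_1$ and $T_2$ be the unions of $\partial B_J$ and of $\partial J$, respectively, over all tight $J$.

**Step 1: $\gamma(x\in T_1\text{ or }y\in T_2)\le\epsilon$.** By (A.1) and the proof of Lemma 3.3, the tight pairs $(s,s')$ form a finite union of relatively open rational polyhedra. We choose these so that, on each of them, the points of $\partial B_J$ are constant in number and affine in $(s,s')$. Thus $T_1$ and $T_2$ are finite unions of intervals and points.

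Up to sets of arbitrarily small Lebesgue measure, $T_1$ and $T_2$ are swept out along finitely many closed rational segments $t\mapsto J(t)$, $t\in[0,1]$, inside these polyhedra. Subdivide the segments so that, on each, the points of $\partial B_{J(t)}$ have pairwise disjoint ranges, and so do the two points of $\partial J(t)$.

Fix one segment. Let $\xi_i(t)$ and $\eta_j(t)$ be the non-constant points of $\partial B_{J(t)}$ and $\partial J(t)$, and let $U_1$ and $U_2$ be the unions of their ranges. By (A.2) and Fubini's theorem, for $\gamma$-a.e. $(x,y)$ the functions
$$t\mapsto1-\mathbf 1_{B_{J(t)}}(x),\qquad t\mapsto\mathbf 1_{J(t)}(y)$$
agree almost everywhere, so they jump at the same time. Hence, $\gamma$-a.e., $x\in U_1$ if and only if $y\in U_2$. In that case $(x,y)=(\xi_i(t),\eta_j(t))$ for some $i,j,t$.

Now order the segments. Restrict $\gamma$ to the event that $x$ lies in the set $U_1$ of a given segment and of no earlier one. This event coincides a.e. with the corresponding event for $y$, so the restriction has step marginals. It therefore equals
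$$\sum_{i,j}(\xi_i,\eta_j)_\#\big(u_{ij}(t)\,\mathrm dt\big),$$
where the row and column sums of $(u_{ij}(t))$ are rational step functions.

Take a fine rational partition of $[0,1]$ that includes their breakpoints and the endpoints of the intervals $\{t:(\xi_i(t),\eta_j(t))\in\mathcal X\}$. On each cell, replace $(u_{ij})$ by its average. Then replace the average by a nearby rational matrix with the same row sums, column sums and zero entries. This produces elementary measures with unchanged marginals that converge weakly to the restriction.

So each restriction is good, and their total mass is at most $\epsilon$. Since $\gamma$ has bounded marginal densities, Step 1 follows.

**Step 2: approximation of the remaining mass.** Let $T_i'$ consist of $\mathrm{cl}\,T_i$, the breakpoints of $\gamma^{(i)}$, and the $i$-th coordinates of the vertices of $\mathcal X$. It differs from $T_i$ by finitely many points. For small $r>0$, the restriction $\gamma_0$ of $\gamma$ to
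$$\{(x,y):\mathrm{dist}(x,T_1')\ge r,\ \mathrm{dist}(y,T_2')\ge r\}$$
has mass at least $|\gamma|-2\epsilon$.

Starting from $(1-\epsilon)\gamma_0$, perform the following operations:

- contract by the factor $1-1/n$ towards an interior point of $\mathcal X$;
- convolve with a continuous probability density of sufficiently small support;
- round the density down to rational constants on a sufficiently fine rational square grid;
- move the mass of each square uniformly onto its diagonal.

We obtain elementary measures $\sigma_n\to(1-\epsilon)\gamma_0$ whose supports lie within distance $o(1)$ of $\mathrm{supp}\,\gamma_0$. For large $n$, no mass crosses a breakpoint and $(1-\epsilon)/(1-1/n)\le1$. Hence $\sigma_n^{(i)}\le\gamma^{(i)}$.

We claim that, for large $n$,
$$\sigma_n(E_J)\le\gamma(E_J)\quad\text{for all }J.\tag{A.3}$$
Suppose instead that intervals $J_n=[s_n,s_n']$ violate (A.3) along a subsequence. Passing to a further subsequence, we may assume that:

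- $J_n\to J=[s,s']$;
- each of $\{g<s_n\}$ and $\{f>s_n'\}$ is always empty or has converging endpoints, so that $B_{J_n}$ has a closed limit $B$;
- some points of $E_{J_n}\cap\mathrm{supp}\,\sigma_n$ converge to a point $(x,y)\in(B\times J)\cap\mathrm{supp}\,\gamma_0$.

All marginal densities are uniformly bounded, so in the limit $(1-\epsilon)\gamma_0(B\times J)\ge\gamma(B\times J)$. Thus $\gamma(B\times J)=0$.

Suppose $s<s'$. By convexity, $B$ is the union of $B_J$ and possibly $\arg\min g$ or $\arg\max f$. The latter sets are intervals bounded by first coordinates of vertices. Hence $J$ is tight, $\partial B\subset T_1'$ and $\partial J\subset T_2'$. So $(x,y)$ is an interior point of the $\gamma$-null set $B\times J$. This contradicts $(x,y)\in\mathrm{supp}\,\gamma_0$.

Suppose $s=s'$. Then $s=y\notin T_2'$. If $A_{J_n}\ne\emptyset$ infinitely often, a limit point $x'$ of these sets satisfies $g(x')=f(x')=s$. Then $(x',s)$ is a vertex of $\mathcal X$, which is impossible. So eventually $A_{J_n}=\emptyset$, and the violation reads $\sigma_n^{(2)}(J_n)>\gamma^{(2)}(J_n)$. This is also impossible, and (A.3) follows.

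By (A.1), (A.3) and Lemma 3.3, the measures $\gamma^{(i)}-\sigma_n^{(i)}$ are the marginals of a measure on $\mathcal X$. Adding to $\sigma_n$ the elementary approximants of $\gamma'$ therefore gives extendable elementary measures. They converge to $\gamma'+(1-\epsilon)\gamma_0$, which is dominated by $\mu$ and has mass at least $1-3\epsilon$. Letting $\epsilon\to0$ completes the proof. ∎

### A.4. Proof of Theorem 3.5

Let $\bar Q$ be a rational bound for $|Q|$ on $S_1\times\mathcal X$. For an extendable elementary $\sigma$, put
$$\Lambda(\sigma):=\min_{a\in S_1}\Big\{\langle c_1,a\rangle+\int Q(a,x)\,\sigma(\mathrm dx)\Big\}-\bar Q\,(1-|\sigma|).$$
Extendability gives $\Lambda(\sigma)\le\phi_{\rm DRO}$. The number $\Lambda(\sigma)$ can be computed to any accuracy, since it requires minimizing an explicit Lipschitz function over a polytope. The formula for $\Lambda$ is weakly continuous in $\sigma$. The minimax theorem and Proposition 3.4 therefore give $\sup_\sigma\Lambda(\sigma)=\phi_{\rm DRO}$.

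Enumerate the elementary measures $\sigma$. Keep the extendable ones, recognized by checking $\sigma^{(i)}\le\mu_i$ and applying Lemma 3.3 to $\mu_i-\sigma^{(i)}$. This yields rational lower bounds converging to $\phi_{\rm DRO}$. In parallel, compute $\phi_n$ and a relaxed minimizer $\hat a_n$, which satisfies $\phi(\hat a_n)\le\phi_n$. Stop when the two bounds differ by at most $\epsilon$. Proposition 3.1 ensures termination. ∎

## Appendix B. Proofs of the results in Section 4

### B.1. Proof of Lemma 4.2

Densities on $H$ refer to $\mathrm dy_1\mathrm dy_2=\mathrm dy_2\mathrm dy_3=\mathrm dy_3\mathrm dy_1$. We first find a bounded signed density with the same marginals as $\gamma$.

Convolve $\gamma$ with the uniform distribution on $\{y\in H:|y_1|,|y_2|\le\frac12\}$. The result has a density $\psi_0\le|\gamma|\le2M$. Its marginals have densities at most $M$, and they have the same masses and first moments as those of $\gamma$.

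Let $d_i$ be the $i$-th marginal density of $\gamma$ minus that of $\psi_0$, and let $D_i(s):=\int_{-\infty}^sd_i$. Both functions vanish outside $[-2,2]$, and
$$|d_i|\le M,\qquad|D_i|\le2M,\qquad\int d_i=\int D_i=0.$$
With $\kappa(s):=(1-|s|)^+$ and indices modulo 3, define
$$\psi_i(y):=d_i(y_i)\kappa(y_{i+1})-D_i(y_i)\kappa'(y_{i+1}),\qquad i=1,2,3.$$
The $i$-th marginal of $\psi_i$ is $d_i$, and its $(i+1)$-st marginal is zero. The remaining marginal at $z$ is $\int\frac{\mathrm d}{\mathrm ds}[D_i(s)\kappa(-z-s)]\,\mathrm ds=0$. Thus $\psi:=\psi_0+\psi_1+\psi_2+\psi_3$ has the marginals of $\gamma$, is at most $11M$, and vanishes outside $[-3,3]^3$.

Let $U$ be uniform on the unit sphere of $\mathbb R^3$, and let $e_1,e_2,e_3$ be unit vectors with sum zero. The law $\pi_0$ of $(4\langle U,e_i\rangle)_{i=1}^3$ is concentrated on $H$. By Archimedes' theorem, its marginals are uniform on $[-4,4]$.

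The planar projection of $U$ has density at least $1/(2\pi)$ on the unit disc, and the map to $(y_1,y_2)$ has Jacobian $8\sqrt3$. So $\pi_0$ has density at least $1/(16\sqrt3\pi)>1/88$ on $\{y\in H:\sum_i y_i^2<24\}$, which contains $H\cap[-3,3]^3$. Hence $\gamma_\star:=968M\pi_0-\psi$ is non-negative and has the required marginals. ∎

### B.2. Proof of Proposition 4.3

**Step 1: normal form.** We arrange that each unknown occurs exactly once in the constraints (C) and exactly once, with coefficient $\pm1$, in the constraints (L). We also arrange that $\rho\ge0$ in every equation.

Clear denominators, change signs so that $\rho\ge0$, and write integer multiples as repeated terms. Replace each occurrence of $\nu_j$ in (C) by a new unknown $\nu'$, and add the equation $\nu'-\nu_j=0$. Now $\nu_j$ occurs only in (L), say $n$ times. By adding $\nu_j-\nu_j=0$ we may assume $n\ge1$.

Replace its $k$-th occurrence by a new unknown $\omega_k$. Require that $\omega_k^-,\omega_k,\omega_k^+$ be the marginals of a measure on the diagonal of $I^3$, where $\omega_k^\pm$ are new unknowns. The diagonal lies in the plane $\xi_1+\xi_2-2\xi_3=0$. Finally, add $\omega_k^+-\omega_{k+1}^-=0$ for $k\in\mathbb Z/n\mathbb Z$.

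In any solution, each new unknown equals an old one. So the $C$-bounded solutions of the two systems correspond. We keep the name $\nu_1$ for one copy of $\nu_1$.

**Step 2: a graph.** We build a graph whose vertices have colors in $\{1,2,3\}$ and capacities.

- Each unknown is a vertex of capacity $C$, colored by its position in its constraint (C).
- Each equation (L) is a vertex of color 1 and capacity $\rho+n_-C$, where $n_-$ is its number of negative terms.
- Each unknown is joined to its equation by a path. The path has two edges if the coefficient is $+1$ and three if it is $-1$. Its inner vertices are new, have capacity $C$, and are colored so that adjacent vertices differ in color.

A *filling* assigns a measure on $R$ to each constraint (C) and a measure on $I$ to each edge. At every vertex, the measures of the incident edges, plus the corresponding marginal if the vertex is an unknown, must sum to the capacity times $\mathrm{Leb}_I$.

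Along the path from an unknown with marginal $\nu$, the edges must carry $C\,\mathrm{Leb}_I-\nu$, then $\nu$, and then, if there is a third edge, $C\,\mathrm{Leb}_I-\nu$. The condition at an equation vertex is then exactly that equation. So the marginals of fillings are exactly the $C$-bounded solutions.

**Step 3: tiles in $H$.** Give each vertex $v$ an affine map $\iota_v(\xi):=p_v+\eta w_v\xi$, and put $I_v:=\iota_v(I)$. For the three vertices $v_1,v_2,v_3$ of the $k$-th constraint (C), take
$$w_{v_i}:=w_i,\qquad(p_{v_1},p_{v_2},p_{v_3}):=(k\delta,\ k\delta,\ -2k\delta-\eta w_0).$$
For the other vertices, let the $p_v$ be distinct, previously unused positive multiples of $\delta$. Let their $w_v$ be a common rational exceeding every $|w_i|$ of every constraint. Choose positive rationals $\delta$ and then $\eta$ so small that all $I_v$ lie in $[-\frac12,\frac12]$ and intervals of the same color are disjoint.

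We define convex subsets of $H$, called *tiles*, each labeled by three symbols.

- A constraint (C) gives the tile $(\iota_{v_1}\times\iota_{v_2}\times\iota_{v_3})(R)$, with label $(v_1,v_2,v_3)$.
- An edge $\{v,v'\}$ gives a segment parametrized by $\xi\in I$. Its coordinates are $\iota_v(\xi)$ and $\iota_{v'}(\xi)$ in the positions given by the two colors, and $-\iota_v(\xi)-\iota_{v'}(\xi)$ in the remaining position. Its label has $v$, $v'$ and $\star$ in these positions.
- The last tile is $H\cap[-4,4]^3$, with label $(\star,\star,\star)$.

Distinct tiles have distinct labels.

A filling induces measures on all tiles but the last, and these tiles lie in $[-1,1]^3$. Every edge has an inner vertex as an endpoint, so it carries at most $C\,\mathrm{Leb}_I$ and satisfies $w_v+w_{v'}\ne0$. Hence the sum of the induced measures has marginal densities at most some computable rational $M>0$ that does not depend on the filling.

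For $v$ of color $i$, let $\beta_{i,v}$ be its capacity times $(\iota_v)_\#\mathrm{Leb}_I$. Enlarge $M$ so that it also bounds the densities of these measures, and set
$$\beta_{i,\star}:=121M\,\mathrm{Leb}_{[-4,4]}-\sum_{v\text{ of color }i}\beta_{i,v}\ \ge0.$$
Call a family of measures on the tiles *balanced* if, for every $i$ and every symbol $v$ in position $i$ (including $\star$), the $i$-th marginals on the tiles with $i$-th symbol $v$ sum to $\beta_{i,v}$. Every balanced family restricts to a filling. By Lemma 4.2, every filling extends to a balanced family.

**Step 4: a convex polytope.** Define a continuous convex function $f_i$ as follows. For $x\le0$, put $f_i(x):=-4-x$. For $x>0$, let $f_i$ have successive slopes $1,2,3,\dots$, changing slope exactly when its value passes an endpoint of an interval $I_v$ of color $i$.

Put $K_{i,\star}:=[-8,0]$ and $K_{i,v}:=\{x>0:f_i(x)\in I_v\}$. For fixed $i$, these compact intervals are disjoint. Let $f_{i,v}$ be the affine function that agrees with $f_i$ on $K_{i,v}$. Then
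$$f_{i,v}\le f_i,\quad\text{with strict inequality on }K_{i,v'}\text{ for }v'\ne v.\tag{B.1}$$

Lift the tile with label $\tau$ into the box $\prod_iK_{i,\tau_i}$ by the map $\prod_if_{i,\tau_i}^{-1}$. Let $\mathcal X$ be the convex hull of the lifted tiles, and put
$$Z:=968M,\qquad\mu_i:=Z^{-1}\sum_v(f_{i,v}^{-1})_\#\beta_{i,v},$$
where the sum includes $v=\star$. Then $\mu_i$ is a step probability measure, and $(f_i)_\#\mu_i$ is uniform on $[-4,4]$.

We show that every $\mu\in\Gamma_{\mathcal X}$ is concentrated on the lifted tiles. The convex function $\Phi(x):=\sum_if_i(x_i)$ vanishes on these tiles, so $\Phi\le0$ on $\mathcal X$. Also $\int\Phi\,\mathrm d\mu=0$. Hence $\mu$-almost every $x$ satisfies $\Phi(x)=0$ and lies in $\mathcal X\cap\prod_iK_{i,\tau_i}$ for some triple $\tau$.

The affine function $\Phi_\tau(x):=\sum_if_{i,\tau_i}(x_i)$ vanishes at such an $x$. It also vanishes on the lifted tile with label $\tau$, if there is one, and by (B.1) it is negative on all other lifted tiles. Since $x$ is a convex combination of points of lifted tiles, a tile with label $\tau$ exists and $x$ belongs to its lift.

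Consequently, the measures $Z\mu$ with $\mu\in\Gamma_{\mathcal X}$ are exactly the lifts of balanced families. Let $\tau$ now be the label of the constraint (C) containing $\nu_1$. Put $\ell:=1+K\Phi_\tau$, with $K$ a rational so large that $\ell\le0$ on all other lifted tiles. Then $Z\mu(\ell=1)=|\nu_1|$, and both statements follow. ∎

### B.3. Proof of Proposition 4.5

Let $T$ be an increasing rational affine map, and let $J\subset I\cap T^{-1}(I)$ be a closed rational interval. The condition "$\nu$ is concentrated on $J$ and $\nu'=T_\#\nu$" is a constraint (C) on $(\nu,\nu,\nu')$, with $R=\{(\xi,\xi,T\xi):\xi\in J\}$. We use such constraints freely.

**Step 1: enforcing supports.** Call $F\subset I$ *enforceable* if there are a measure system with a distinguished unknown $\nu$ and a constant $K_F$ such that:

- in every bounded solution, $\nu$ is concentrated on $F$;
- for every $d>0$, every $\nu\le d\,\mathrm{Leb}_I$ concentrated on $F$ extends to a $K_Fd$-bounded solution.

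Closed rational intervals are enforceable. So are increasing rational affine images of enforceable sets, if they lie in $I$. We claim that if $F$ is enforceable and $q\ge2$ is an integer, then $F':=\bigcup_{k\ge0}q^{-k}F$ is enforceable.

Let $T\xi:=q\xi$. Introduce an unknown $\omega$ concentrated on $[0,2/q]$ and an unknown $\omega'$ concentrated on $F$, and impose
$$\omega+\omega'=\nu+T_\#\omega.$$
Put $A_k:=(2q^{-k-1},2q^{-k}]\setminus F'$. Then $T(A_{k+1})\subset A_k$ and $\omega'(A_k)=0$, so
$$\omega(A_k)\ge\nu(A_k)+\omega(A_{k+1}).$$
Since $\omega(A_0)=0$, induction gives $\nu(A_k)=0$ for all $k$. Boundedness gives $\nu(\{0\})=0$.

Conversely, write a given $\nu\le d\,\mathrm{Leb}_I$ on $F'$ as $\sum_k\nu^k$, with $\nu^k$ concentrated on $q^{-k}F$. Take
$$\omega:=\sum_k\sum_{0\le j<k}T^j_\#\nu^k,\qquad\omega':=\sum_kT^k_\#\nu^k.$$
The equation holds, and the densities are at most $\sum_jq^{-j}d\le2d$. This proves the claim.

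It follows that the sets $\bigcup_lJ_{0,l}$, $\bigcup_kJ_{k,0}$,
$$G_r:=\bigcup_{k\ge0}\ \bigcup_{l\equiv r\ (\mathrm{mod}\ 2)}J_{k,l}\quad(r=0,1),\qquad Y:=\bigcup_{j\ge0}3^{-j}[\tfrac23,\tfrac45]$$
are enforceable, with absolute constants.

**Step 2: an arithmetic fact.** *If $x\in J_{k,l}$, $x'\in J_{k',l'}$, $l\ne l'$ and $x-x'\in Y$, then $(k',l')=(k,l+1)$.*

No element of $Y$ multiplied by a power of 3 lies in $(\frac45,2)$. Since $x>x'$, we have $k'\ge k$. If $k'>k$, then
$$9^k(x-x')\in[\tfrac{118}{135},\tfrac{17}{15}]\subset(\tfrac45,2),$$
which is impossible. So $k'=k$, and then $l'>l$. If $l'\ge l+2$, then
$$9^k3^{l+2}(x-x')\in[\tfrac{13}{15},\tfrac65]\subset(\tfrac45,2),$$
which is again impossible.

**Step 3: translation.** Require each $\nu_j$ to be the sum of a measure on $G_0$ and a measure on $G_1$. Translate the array constraints as follows.

- Linear equations are copied, with $\delta_0$ replaced by the uniform distribution on $J_{0,0}$. This distribution is an affine image of $\frac12\mathrm{Leb}_I$.
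- Support constraints become concentration on $\bigcup_lJ_{0,l}$ or on $\bigcup_kJ_{k,0}$.
- The constraint $m'=\Sigma_1m$ becomes $\nu'=(\xi\mapsto\xi/9)_\#\nu$.
- For $m'=\Sigma_2m$, write $\nu=\omega_0+\omega_1$ and $\nu'=\omega_0'+\omega_1'$. For $r=0,1$, require $\omega_r$, $\omega_r'$ and a new unknown $\omega_r''$ to be concentrated on $G_r$, $G_{1-r}$ and $Y$, respectively. Require them to be the marginals of a measure on $\{\xi\in I^3:\xi_1-\xi_2-\xi_3=0\}$.

By Step 2, the last constraint moves all the mass of $J_{k,l}$ to $J_{k,l+1}$. This proves statement 1.

For statement 2, let $\nu_j$ spread the mass $m_j(k,l)$ uniformly over $J_{k,l}$. This interval has length $9^{-k}3^{-l}/45$, so the densities are at most $45D$. In the last constraint, use the increasing affine bijection $x\mapsto x'$ from $J_{k,l}$ to $J_{k,l+1}$. Then $x-x'$ is uniform on $3^{-2k-l-2}[\frac23,\frac45]\subset Y$, whose length is two thirds of that of $J_{k,l}$. Summing over $(k,l)$ shows that $\omega_r''$ has density at most $68D$. Step 1 supplies the remaining unknowns, with densities at most an absolute constant times $D$. ∎

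### B.4. Proof of Proposition 4.6

A two-counter machine has finitely many states of two kinds. An increment state adds one to a counter and passes to a given state. A test state passes to one given state if a specified counter is zero. Otherwise it decrements that counter and passes to another given state. Every register program can be simulated, instruction by instruction, by an effectively constructed two-counter machine that stores the registers as exponents of primes (Minsky 1967, Chapter 14).

Apply this to the following program. For $j=0,1,2,\dots$, compute $n_j$, execute an idle instruction $\mathsf E$ exactly $n_j$ times, and then execute an idle instruction $\mathsf D$ once. We obtain a machine with two marked states $\mathsf E,\mathsf D$ and an infinite run $\zeta_0,\zeta_1,\dots$ starting from zero counters. The run visits the marked states in the order $\mathsf E^{n_0}\mathsf D\,\mathsf E^{n_1}\mathsf D\cdots$. It never repeats a configuration, because the machine is deterministic and the stored value $j$ is unbounded.

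A non-negative function $m$ on configurations is a finite family of arrays $m_q$, one for each state $q$. Let $\mathsf Tm$ be its push-forward under one step of the machine. This operation can be expressed by array constraints. A state $q$ that increments counter $i$ contributes $\Sigma_im_q$ to its successor. For a state that tests counter $i$, write $m_q=z_q+\Sigma_id_q$, where $z_q$ vanishes unless counter $i$ is zero. This state contributes $z_q$ and $d_q$ to its two successors.

Let $c:=1/36$. Introduce arrays $m_1=u\delta_0$ and $v\delta_0$, confined to the origin by both support constraints. Introduce also non-negative functions $r,p,\tilde p$ on configurations. Impose
$$u+v=1,\qquad r=\delta_{\zeta_0}+c\,\mathsf Tr,\qquad p=v\,\delta_{\zeta_0}+c\,\mathsf T\tilde p,$$
together with $\tilde p=2p$ in state $\mathsf D$, $\tilde p=p-r$ in state $\mathsf E$, and $\tilde p=p$ in all other states.

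The operator $\mathsf T$ has norm at most one on $\ell^1$, and $2c<1$. So for each $v\in[0,1]$ these equations have exactly one summable signed solution, namely
$$r=\sum_tc^t\delta_{\zeta_t},\qquad p=\sum_tc^tv_t\delta_{\zeta_t},\qquad\tilde p=\sum_tc^tv_{t+1}\delta_{\zeta_t}.$$
Here $v_0=v$, and $v_{t+1}$ equals $2v_t$, $v_t-1$ or $v_t$ according to whether the state of $\zeta_t$ is $\mathsf D$, $\mathsf E$ or neither. In particular, $|v_t|\le2^t$.

Since the $\zeta_t$ are distinct, this solution is non-negative if and only if all $v_t\ge0$. The sequence $v_t$ does not increase between doublings. Just before the $(j+1)$-st doubling it equals
$$2^j\Big(v-\sum_{i\le j}n_i2^{-i}\Big).$$
Thus non-negativity is equivalent to $v\ge1-\theta$, that is, to $u\le\theta$.

Finally, the counters of $\zeta_t$ sum to at most $t$. Every array of the solution, including the auxiliary ones, therefore has $\|\cdot\|_*\le\sum_tc^t2^{t+1}9^{t+1}=36$. ∎

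### B.5. Proof of Theorem 4.7

It suffices to treat $N=3$. For larger $N$, append uniform marginals on $[0,1]$ and replace $\mathcal X$ by $\mathcal X\times[0,1]^{N-3}$.

Given a program for a sequence $(n_j)$ as in Proposition 4.6, apply Propositions 4.6, 4.5 (with $D=36$) and 4.3 in turn. This computes $\mu_1,\mu_2,\mu_3,\mathcal X,\ell,Z$ with
$$\{Z\mu(\ell=1):\mu\in\Gamma_{\mathcal X}\}=[0,\theta].$$
In particular, $\Gamma_{\mathcal X}\ne\emptyset$. Since $\ell=1$ or $\ell\le0$ almost surely,
$$\max_{\mu\in\Gamma_{\mathcal X}}\int Z(\ell(x)-a)^+\,\mu(\mathrm dx)=(1-a)\theta\qquad\forall a\in[0,1].\tag{B.2}$$

*(i)* Necessity is part of Proposition 3.1. For sufficiency, write the given number as $k+\theta$ with $k\in\mathbb Z$ and $\theta\in[0,1)$. Take computable rationals $1\ge r_j\downarrow\theta$. Put $d_j:=\lfloor2^j(1-r_j)\rfloor$, $n_0:=d_0$, and $n_j:=d_j-2d_{j-1}\ge0$ for $j\ge1$. Then $\sum_jn_j2^{-j}=1-\theta$. By (B.2), the instance with $S_1=\{k\}$, $c_1=1$ and $Q(a,x)=Z(\ell(x)+k-a)^+$ has value $k+\theta$.

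*(ii)* Given a Turing machine, put $n_j:=2^j$ if it halts at exactly step $j$, and $n_j:=0$ otherwise. Take $S_1=[0,1]$, $c_1=\frac12$ and $Q(a,x)=Z(\ell(x)-a)^+$.

If the machine halts, then $\theta=0$ and $\phi(a)=a/2$. The optimal value is $0$, and every $1/5$-optimal decision is at most $2/5$. If it does not halt, then $\theta=1$ and $\phi(a)=1-a/2$. The optimal value is $1/2$, and every $1/5$-optimal decision is at least $3/5$. Either algorithm would thus decide the halting problem.

*(iii)* We use two standard facts (Downey and Hirschfeldt 2010, Chapter 6). If $\Omega$ is Chaitin's halting probability, then $1-\Omega$ is upper semicomputable and Martin-Löf random. A Martin-Löf random number lies in only finitely many members of any computable sequence of rational intervals with summable lengths.

By (i), choose an instance with $\phi_{\rm DRO}=1-\Omega$. Compute indices $s_1<s_2<\cdots$ with $\epsilon_{s_k}\le2^{-k}$. If $\phi_n-\phi_{\rm DRO}\le\epsilon_n$ for some $n\in[s_k,s_{k+1})$, then by monotonicity
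$$\phi_{\rm DRO}\in[\phi_{s_{k+1}}-2^{-k},\ \phi_{s_{k+1}}].$$
By Proposition 3.1, these intervals form a computable sequence with summable lengths. So this happens for only finitely many $k$, and hence for only finitely many $n$. ∎
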